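# On the message count of Trickle in lossy multi-cell networks of arbitrary topology

Claude

*Autonomous unpublished manuscript*

**Abstract** The Trickle algorithm limits the control traffic of a wireless sensor network by letting nodes suppress each other's broadcasts. Its message count is understood when all nodes hear each other, but for general multi-cell networks only approximations are available. We consider unsynchronized nodes, grouped in cells of order $n$ nodes, which are linked by an arbitrary fixed graph $G$. We assume that each reception fails independently with probability $q\in(0,1)$. We also assume that the timer distribution has an atom at the end of a listen-only period $\eta>0$, as it does for a timer of finite resolution. We prove that, for every redundancy constant, the long-run number of transmissions per interval is asymptotic to $\alpha(G)\log n/(\eta\log(1/q))$ as $n\to\infty$, where $\alpha(G)$ is the independence number. On large planar grids of such cells, with a long transmission range, the count therefore exceeds the independent-cell approximation by a factor tending to $2\pi/\sqrt3$. The result follows from a large-deviation bound, which also shows that cells can be starved in symmetric networks. No Poisson approximation is used.

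**Mathematics Subject Classification** 60F10 · 60J20 · 90B18

## 1 Introduction

Nodes in a wireless sensor network must keep repeating what they know, since an outdated neighbor would otherwise go unnoticed, and every repetition costs energy. The Trickle algorithm [11] limits this traffic by a simple rule. A node skips its periodic broadcast if it has already received $k$ copies of the same information in its current interval. The algorithm is an IETF standard [10] and governs the control traffic of the routing protocol RPL. Its basic performance measure is the message count, the number of transmissions per interval when all nodes are up to date.

Much is known for a single cell, in which all nodes are within range of each other. Levis et al. [11] introduced a listen-only period at the start of each interval, and reported that packet loss makes the count grow logarithmically with the number of nodes. Meyfroyt, Borst, Boxma and Denteneer [12] made the length $\eta$ of this period a parameter. In a Poisson model of a lossless cell, they found the distribution of the inter-transmission times and showed that the count tends to $k/\eta$.

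For multi-cell networks, [12] proposes to divide the network into cells and to treat these as independent. The simulations there show that this underestimates the count, with an error that grows with the range when $\eta=\frac12$. The influence of the topology is left open. The models in [2,8] are approximations that treat the transmissions of different nodes as independent. In [13], synchronized stars are analyzed and spatial networks are simulated. We know of no rigorous asymptotic formula for unsynchronized networks of general topology.

The main contribution of this paper is such a formula for dense lossy networks. If the cells are linked by a graph $G$, the message count is asymptotically $\alpha(G)$ times that of one cell. Thus the transmitters arrange themselves so as to suppress each other as little as possible, and in the long run they find a global optimum of an NP-hard packing problem. We deduce the exact asymptotic error of the independent-cell approximation on grids, and a form of unfairness that is present even when all nodes have the same degree.

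Our model differs from that of [12] in two essential assumptions: receptions fail with a fixed positive probability, and the timer takes its smallest value with positive probability. We make no claim for lossless links or for the continuous uniform timer.

The independence number has a familiar explanation. Suppose that attempts to broadcast were Poisson, that all timers were equal to $\eta$, and that $k=1$. The recent transmissions would then form an insensitive product-form network [7], whose energy is the quadratic form of Motzkin and Straus [14]. Product form also makes dense activity patterns dominate in CSMA networks [3], and ground states of soft repulsive potentials at high density are studied in [15].

The actual algorithm, however, is not reversible. Its attempts follow fixed clocks, its listening times vary, and for $k\ge2$ suppression is not multiplicative. These deviations could accumulate during the very long stays of the network in local optima. We use the general scheme of Freidlin and Wentzell [6] and the idea of comparing a path with its time reversal, as in [9]. Most of the work lies in controlling the timing of the transmissions, which is almost frozen from one listen-only period to the next.

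### 1.1 Organization of the paper

Section 2 describes the algorithm and the network, and Sect. 3 states the results. In Sect. 4 we express the broadcasting process in terms of births and deaths. Section 5 shows that bursts of transmissions do not persist. Sections 6 and 7 give matching upper and lower bounds for transitions between equilibria, and Sect. 8 combines them. We conclude in Sect. 9.

## 2 The Trickle algorithm in a lossy network

### 2.1 Algorithm description

We consider the steady state, in which all nodes hold the same information and use the maximum interval length, taken to be 1. The nodes start their first intervals at independent uniform times in $[0,1)$. Each node obeys the following rules.

1. When an interval begins, the node clears its counter and draws a timer $\theta$.
2. Each received message raises the counter by one.
3. At time $\theta$ into the interval, the node transmits if its counter is below $k$.

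Here $k\ge1$ is the redundancy constant. The timers are independent and have a fixed distribution on $[\eta,1)$, where $0<\eta<1$. We assume that
$$a:=\mathbb P[\theta=\eta]>0.\tag{1}$$
An example is the standard choice $\eta=\frac12$ with $\theta$ uniform on finitely many clock ticks.

### 2.2 The network

Let $G=(V,E)$ be a finite graph with independence number $\alpha=\alpha(G)$. Each vertex $v$ is a cell of $n_v$ nodes, where $n\le n_v\le wn$ for a constant $w$. Transmissions are instantaneous and reach the sender's own cell and the adjacent cells. Each node in range misses each transmission with probability $q\in(0,1)$, independently of everything else. We let $n\to\infty$ with $G$, $k$, $q$, $w$ and the timer distribution fixed.

## 3 Main results for multi-cell networks

Let $N(T)$ be the number of transmissions up to time $T$.

**Theorem 1** *Under the assumptions of Sect. 2, both the lower and the upper limit of $\mathbb E[N(T)]/T$ as $T\to\infty$ equal*
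$$(1+o(1))\,\frac{\alpha(G)\log n}{\eta\log(1/q)},\qquad n\to\infty.$$

We refer to either limit as the message count. To first order it depends neither on $k$ nor on the relative sizes of the cells.

From now on we measure time in units of $\eta$, and we call $(i-1,i]$ *round* $i$. Put
$$\beta=\log(1/q),\qquad K=\lceil\beta^{-1}\log n\rceil,\qquad \Lambda=\beta K^2,$$
so that $q<nq^K\le1$. Let $X_v(t)$ be the number of transmissions from cell $v$ in $(t-1,t]$, and let $x(t)=X(t)/K$. Let $B$ be the adjacency matrix of $G$ plus the identity, write $|\cdot|$ for the $\ell^1$ norm, and define
$$F(x)=|x|-\tfrac12\,x\cdot Bx,\qquad x\in[0,\infty)^V.$$
The Motzkin–Straus theorem [14] states that $x\cdot Bx\ge|x|^2/\alpha$ for $x\geq0$. Hence
$$F(x)\le\frac\alpha2-\frac{(|x|-\alpha)^2}{2\alpha}.\tag{2}$$
The value $\alpha/2$ is attained at the indicator $\mathbf 1_I$ of any maximum independent set $I$.

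**Theorem 2** *Under the assumptions of Sect. 2, for every $h\in(0,\alpha/2]$, as $n\to\infty$,*
$$\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\mathbb P\Big[F(x(t))\le\frac\alpha2-h\text{ for some $t$ in round }i\Big]\le e^{-(h-o(1))\Lambda}.$$

For the first application, place $n$ nodes at each site of an $m\times m$ toroidal grid, and join sites at distance at most $R$. Let $S(R)$ be the number of sites within distance $R$ of a given site. The independent-cell approximation of [12, Sect. 8.1], applied to our model, is $m^2/S(R)$ times the message count of a single lossy cell of $nS(R)$ nodes.

**Corollary 1** *As $n\to\infty$, the ratio of the message count to this approximation tends to $\alpha(G)S(R)/m^2$. This limit tends to $2\pi/\sqrt3\approx3.63$ as $R\to\infty$ and $m/R\to\infty$.*

**Corollary 2** *(a) A cell that lies in no maximum independent set makes, in the long run, an expected $o(\log n)$ transmissions per interval.*

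*(b) Let $G$ be a cycle of even length, with alternating sets $I_0$ and $I_1$, and let $0<\delta<1$. Call a round exceptional if at some time in it $x(t)$ is at distance more than $\delta$ from both $\mathbf 1_{I_0}$ and $\mathbf 1_{I_1}$. There is a $c>0$ such that, for large $n$, the long-run expected fraction of exceptional rounds is at most $n^{-c\log n}$.*

In (b), half of the cells are nearly silent at almost all times. The two halves exchange roles at a rate smaller than any power of $1/n$.

*Remark 1* Computing $\alpha(G)$ is NP-hard, even for unit disk graphs [1]. Unless P = NP, no polynomial-time method gives the correct pre-factor for all topologies.

## 4 Modeling the broadcasting process

The proofs use three small parameters $\zeta$, $\delta$ and $\varepsilon$. They are chosen in this order, each small enough in terms of the previous ones, and $n$ is then taken large. The constants $c,C>0$ depend only on the model, unless a subscript indicates otherwise.

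### 4.1 Attempts

Each interval of each node yields one *attempt*, given by its cell $v$, its time $t$ and its timer $\theta$. In the new time unit, $\theta\ge1$. Two attempts of one node are more than one time unit apart. Almost surely, no attempt is at an integer time, and no two attempt times differ by 0 or 1.

The *load* of an attempt is the number of transmissions in $(t-\theta,t)$ from $v$ and its neighbors. Given all attempts and the outcomes of the earlier ones, an attempt with load $m$ succeeds with probability
$$\psi(m)=\mathbb P[\mathrm{Bin}(m,1-q)<k]=q^mP(m),\qquad P(m)=\sum_{i<k}\binom mi\Big(\frac{1-q}q\Big)^i.$$
The function $\psi$ is nonincreasing. The polynomial $P$ has degree $k-1$, and on the nonnegative integers it is nondecreasing and at least 1.

An attempt is *prompt* if $\theta=1$, *short* if $\theta\le1+\sqrt\varepsilon$, and *long* if it is not short. Let $a_\varepsilon$ be the probability of a short timer. Then
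$$\bar\varepsilon:=a_\varepsilon-a+\sqrt\varepsilon\log(1/\varepsilon)\to0\quad\text{as }\varepsilon\to0.$$
The classes of prompt, short and all attempts have probabilities $p=a$, $a_\varepsilon$ and $1$. A round is *regular* if, for each class, each cell $v$ and each interval $J$ in the round, the number of attempts in $J$ differs from $p\eta n_v|J|$ by at most $n|J|/K+K^7$.

**Lemma 1** *Each round $i>1+1/\eta$ is regular with probability at least $1-e^{-K^4}$.*

*Proof* See the Appendix. □

Divide time into blocks of $T_n=\lceil e^{(\alpha+1)\Lambda}\rceil$ rounds. We fix a block and condition on all attempts, assuming that the rounds of this block and of the two adjacent blocks are regular. All rounds considered below lie in these three blocks. We write $\mathcal F_s$ for the history up to time $s$.

### 4.2 Births and deaths

A transmission $j$ at time $t_j$ is *born* at $t_j$ and *dies* at $t_j+1$, so $X(t)$ counts the live transmissions. Put
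$$H(t)=BX(t),\qquad \mu(t)=\min\{K,\ \min_vH_v(t)\}.$$
The load of an attempt in cell $v$ at time $t$ is at least $H_v(t-)$, with equality if the attempt is prompt. For a transmission $j$ in cell $v$, let
$$b_j=H_v(t_j-),\qquad d_j=H_v(t_j+1).$$
Two transmissions *interact* if they are less than one time unit apart and their cells are equal or adjacent. Then $b_j$ and $d_j$ count the earlier and the later transmissions that interact with $j$. Let $\Phi(t)$ be $K|X(t)|$ minus the number of interacting live pairs. We have $\Phi=K^2F(x)+|X|/2$, and
$$\text{the birth of $j$ changes $\Phi$ by }K-b_j,\qquad\text{its death changes $\Phi$ by }d_j-K.\tag{3}$$

A *gap* is a time interval on which $X$ is constant. A round is *good* if it has at most $MK$ births and every gap inside it has length at most $K^8q^{K-\mu}$, with $\mu$ evaluated on that gap. Here $M=|V|(9\alpha+12)$.

**Lemma 2** *Each round is good with probability at least $1-T_n^{-3}$.*

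*Proof* See the Appendix. □

### 4.3 Equilibria

Define
$$D=\{x\ge0:Bx\ge\mathbf 1\},\qquad Z=\{x\in D:(Bx)_v=1\text{ whenever }x_v>0\}.$$
Every local maximum of $F$ lies in $Z$. The set $Z$ is the union, over $S\subset V$, of the polytopes
$$Z(S)=\{x\in D:\ x_v=0\text{ for }v\notin S,\ (Bx)_v=1\text{ for }v\in S\}.$$
For $x,y\in Z(S)$ we have $|x|=x\cdot By=|y|$ and $F(x)=|x|/2$. Hence $Z$ has finitely many components $Z_1,\dots,Z_r$, which are path-connected, and $F$ has a constant value $f_i$ on $Z_i$.

For $i\ne j$, let $m_{ij}$ be the supremum, over paths from $Z_i$ to $Z_j$, of the minimum of $F$ along the path. Paths through the origin show that $0\le m_{ij}\le\min(f_i,f_j)$. We call $Z_i$ a *peak* if all its points are local maxima of $F$.

**Lemma 3** *(a) The paths defining $m_{ij}$ may be taken in $D$. If $z\in Z$ is not a local maximum, then $D$ contains points $y$ arbitrarily close to $z$ with $F(y)>F(z)$.*

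*(b) If $Z_i$ is a peak, then $m_{ij}<f_i$ for all $j\ne i$.*

*Proof* Along the flow $\dot x=(\mathbf 1-Bx)_+$, the function $F$ does not decrease, and each coordinate of $\dot x$ is at most $e^{-t}$ at time $t$. The limit of the flow is therefore a continuous map onto $D$ that fixes $D$ and does not decrease $F$. This gives (a).

A peak $Z_i$ has an open neighborhood that misses the other components and on which $F\le f_i$. A point of this neighborhood with $F=f_i$ is a local maximum, so it lies in $Z_i$. Thus $F<f_i$ on the compact set of points at a small fixed distance from $Z_i$, which gives (b). □

### 4.4 Quiet rounds and calm times

A round is *quiet* if the following hold.

- (Q1) $\mu\ge(1-\varepsilon/2)K$ throughout the round.
- (Q2) At most $\varepsilon K$ of its transmissions have load above $(1+\varepsilon)K$.
- (Q3) No subinterval of length $q^{\varepsilon K}$ contains more than $\varepsilon K$ births.

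An integer time $s$ is *calm of type $i$* if round $s$ is good and quiet and $x(s)$ is within $\delta$ of $Z_i$.

**Lemma 4** *If $s$ is calm and round $s+1$ is good, then $\mu\ge(1-4\varepsilon)K$ in round $s+1$.*

*Proof* Otherwise the round contains an interval with more than $2\varepsilon K-1$ deaths on which $\mu<(1-2\varepsilon)K$. This interval consists of at most $2MK+1$ gaps, each of length at most $K^8q^{2\varepsilon K}$. It is therefore shorter than $q^{\varepsilon K}$, which contradicts (Q3) for round $s$. □

## 5 Bursts of transmissions

When $\mu$ is well below $K$, transmissions occur in rapid succession. They die in rapid succession one round later, which may cause a new burst. In this section we show that bursts cannot sustain themselves.

Fix an integer $L>3+4M/\varepsilon$ and consider a *window* of rounds $s+1,\dots,s+L$. Number its transmissions in order of birth, and put $\mu_j^-=\mu(t_j-)\le b_j$ and $\mu_j^+=\mu(t_j+1)\le d_j$. Define
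$$W=\frac1{K^2}\max\Big\{\sum_j(b_j-\mu_j^-),\ \max_{l\le m}\sum_{l<j\le m}(b_j-\mu_j^+)\Big\},\qquad \Delta=\frac1{K^2}\sum_j(d_j-b_j).$$
The first sum is over all transmissions of the window. The other two involve only those that also die in the window. Note that $W\ge0$ and $\Delta\ge-W$.

**Lemma 5** *If $\Gamma$ is the event that rounds $s,\dots,s+L$ are good, then*
$$\mathbb E[\mathbf 1_\Gamma e^{\Lambda W}\mid\mathcal F_s]\le e^{C_\varepsilon K\log K}.$$

*Proof* The *pattern* of the window is the sequence of its births and deaths, with their cells but without their times. Given $\mathcal F_s$, it determines $W$. On $\Gamma$ there are at most $e^{C_\varepsilon K}$ patterns, so it suffices to bound the probability of each one.

Fix a pattern and indices $l<m$ as in the definition of $W$, and condition on the history up to $t_l$, where $t_0=s$. We count the possible times of the transmissions $j>l$. First choose $t_m$, in at most $C_\varepsilon n$ ways. Then scan the events backward from the death of $m$ to $t_l$, and forward from the death of $m$ to the end of the window.

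A transmission $j$ with $l<j<m$ is first met at its death, and one with $j>m$ is first met at its birth. At that moment a single gap separates it from an event whose time is already known. On $\Gamma$ this gap has length at most $LK^8q^{K-\mu}$, so by regularity there are at most $K^9q^{-\mu}$ choices for $t_j$. Here $\mu=\mu_j^+$ if $j<m$, and $\mu\le\mu_j^-+1$ if $j>m$.

Each choice of all the times has probability at most $\prod_{j>l}\psi(b_j)$. So the pattern occurs together with $\Gamma$ with probability at most
$$\exp\Big(C_\varepsilon K\log K-\beta\sum_{l<j\le m}(b_j-\mu_j^+)-\beta\sum_{j>m}(b_j-\mu_j^-)\Big).$$
Scanning forward from time $s$ gives the same bound for $l=m=0$. The terms of the last sum are nonnegative, so the probability is at most $\exp(C_\varepsilon K\log K-\Lambda W)$. □

The next lemma is deterministic.

**Lemma 6** *There is a $\kappa>0$, depending on $\varepsilon$, such that the following holds for large $K$. If rounds $s,\dots,s+L$ are good, $W\le\kappa$ and $\Delta\le\kappa$, then round $s+2$ satisfies (Q1).*

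*Proof* Take $s=0$, and suppose that there are counterexamples with $K\to\infty$ and $\kappa\to0$. In each of them,
$$\sum_j(b_j-\mu_j^-)\le\kappa K^2,\qquad\sum_j(d_j-\mu_j^+)\le2\kappa K^2,\qquad\Big|\sum_{l<j\le m}(b_j-\mu_j^+)\Big|\le3\kappa K^2.\tag{4}$$
The last bound holds because the sum over any range is at most $\kappa K^2$, while the sum over the full range is at least $-\Delta K^2$.

Merge the births of rounds $0,\dots,L$ into one list, ordered by the fractional parts of their times. Let $Kg_i(\xi)$ be the vector counting, by cell, the births of round $i$ among the first $\xi K$ entries. We interpolate linearly and continue $g_i$ as a constant up to $\xi_*=(L+1)M$. As $\xi$ increases, the values of $H/K$ in round $i$ are traced by
$$h_i(\xi)=B\big(g_{i-1}(\xi_*)-g_{i-1}(\xi)+g_i(\xi)\big),$$
and those of $\mu/K$ by $\nu_i=\min\{1,\min_vh_{i,v}\}$.

These functions are uniformly Lipschitz. Pass to uniform limits along a subsequence, keep the notation, and put $p_i=g_i'\ge0$. For $1\le i\le L-1$, the three bounds in (4) imply that, almost everywhere on $\{p_{i,v}>0\}$,
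$$h_{i,v}=\nu_i,\qquad h_{i+1,v}=\nu_{i+1},\qquad h_{i,v}=\nu_{i+1}.$$
Lipschitz functions that agree on a set have equal derivatives almost everywhere on that set. Hence $\nu_i'=\nu_{i+1}'$ almost everywhere on $\{p_i\ne0\}$. Moreover $h_i'=B(p_i-p_{i-1})$. With $Q_i=p_i\cdot Bp_i$, the symmetry of $B$ gives, almost everywhere and for $2\le i\le L-1$,
$$Q_i-Q_{i-1}=(p_i+p_{i-1})\cdot h_i'=(|p_i|+|p_{i-1}|)\,\nu_i'.\tag{5}$$

Suppose that $\nu_i'>0$ at a point where these identities hold. Then $p_i\ne p_{i-1}$. Since $0\le Q_i\le|p_i|^2$, Eq. (5) yields $\sqrt{Q_i}\ge\sqrt{Q_{i-1}}+\nu_i'$. In particular $p_i\neq0$, so $\nu_{i+1}'=\nu_i'$ and the argument can be repeated. For $i=2,3$ we obtain
$$|p_{L-1}|\ge(L-3)(\nu_i')_+\quad\text{almost everywhere}.$$
As $\int|p_{L-1}|\le M$, the limit of $\mu/K$ increases by at most $2M/(L-3)<\varepsilon/2$ in total during rounds 2 and 3.

On the other hand, $\nu_2\le1-\varepsilon/2$ somewhere, by assumption. Round 3 contains a gap of length at least $1/(2MK+1)$, on which goodness forces $\mu\ge K-C\log K$. So $\nu_3=1$ somewhere, which is a contradiction. □

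**Lemma 7** *Let $\Gamma$ be the event that rounds $s,\dots,s+T$ are good, and let $U$ be the number of rounds among $s+1,\dots,s+T$ that are not quiet. For every constant $A>0$,*
$$\mathbb E[\mathbf 1_\Gamma e^{AUK\log K}\mid\mathcal F_s]\le\exp\big(C_{\varepsilon,A}(K\log K+T\log^2K)\big).$$

*Proof* Let $W_i$ and $\Delta_i$ belong to the window whose second round is $i$. For all but at most $L$ of the rounds, this window lies within rounds $s+1,\dots,s+T$, and we use only such windows. On $\Gamma$, Lemma 6 shows that the indicator of a violation of (Q1) in round $i$ is at most $(2W_i+\Delta_i)/\kappa$.

The sum of $d_j-b_j$ over the births in a stretch of rounds is at most the number of interacting pairs that straddle its right end, hence at most $M^2K^2$. Therefore $\sum_i\Delta_i\le LM^2$.

Let $V_i$ be the event that round $i$ satisfies (Q1) but is not quiet. Given $\mathcal F_{i-1}$, a union bound over sets of $\lceil\varepsilon K\rceil$ attempts shows that (Q2) fails with probability at most $(K^Cq^{\varepsilon K})^{\varepsilon K}$. For (Q3) it suffices to examine $Cq^{-\varepsilon K}$ intervals of length $2q^{\varepsilon K}$. Each has at most $Cnq^{\varepsilon K}$ attempts, and while (Q1) holds these succeed with probability at most $K^Cq^{(1-\varepsilon/2)K}$. The same union bound now gives
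$$\mathbb P[V_i\mid\mathcal F_{i-1}]\le e^{-\varepsilon^2\Lambda/3}.$$

On $\Gamma$ we have thus
$$U\le C_\varepsilon\Big(1+\sum_iW_i+\frac{\varepsilon^2}3\sum_i\mathbf 1_{V_i}\Big).$$
Split $\sum_iW_i$ into $L$ sums over disjoint windows. By Lemma 5 and successive conditioning, each of the resulting $L+1$ terms $Y$ satisfies $\mathbb E[\mathbf 1_\Gamma e^{\Lambda Y}\mid\mathcal F_s]\le e^{C_\varepsilon TK\log K}$. Hölder's inequality gives a $c_\varepsilon>0$ with
$$\mathbb E[\mathbf 1_\Gamma e^{c_\varepsilon\Lambda U}\mid\mathcal F_s]\le e^{C_\varepsilon(\Lambda+TK\log K)}.$$
Jensen's inequality with the exponent $AK\log K/(c_\varepsilon\Lambda)<1$ completes the proof. □

## 6 Time reversal

We now bound the probability that $F$ decreases between two calm times. Counting as in Lemma 5 loses a factor $e^{CK\log K}$ per round, which is too much for long excursions. We need a comparison that gains a factor in every round.

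**Proposition 1** *There is a $\gamma>0$, depending on $\zeta$ and $\delta$, with the following property. Let $s$ and $T\ge0$ be integers and let $h$ be real. Let $\mathcal A$ be the event that rounds $s,\dots,s+T+1$ are good, none of the times $s+1,\dots,s+T$ is calm, and $F(x(t))\le F(x(s))-h$ for some $t$ in round $s+T+1$. If $s$ is calm, then*
$$\mathbb P[\mathcal A\mid\mathcal F_s]\le\exp\big(-(1-\zeta)h\Lambda+\zeta\Lambda-\gamma KT\big).$$
*For general $s$, the same holds with $(M+1)\Lambda$ in place of $\zeta\Lambda$.*

*Proof* Take $s=0$ and condition on $\mathcal F_0$. Only $Cn$ values of $t\in[T,T+1]$ need to be considered, namely $T$ and the possible birth and death times. We fix one of them. Let $\omega$ be the set of successful attempts in $(0,t]$, and let $\Omega$ consist of the sets $\omega$ that are compatible with $\mathcal A$ and this $t$. Define $U$ and $\Gamma$ as in Lemma 7.

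*Step 1: a backward process.* Put $\hat\psi=\min(\psi,K^{-10})$. We define a second distribution $\hat{\mathbb P}$ for $\omega$ by deciding the attempts from the last to the first. An attempt after time $t-1$ is included with probability $1/n$. An attempt in cell $v$ at a time $u\le t-1$ is included with probability
$$(1-2\sqrt\varepsilon)\frac a{a_\varepsilon}\,\hat\psi(H_v(u+1))\ \text{ if it is short},\qquad a\sqrt\varepsilon\,\hat\psi(H_v(u+1))\ \text{ if it is long}.$$
This is well defined, because $H_v(u+1)$ depends only on later attempts. Both $\mathbb P(\omega)$ and $\hat{\mathbb P}(\omega)$ are products with one factor per attempt. We compare them for $\omega\in\Omega$.

*Step 2: failed attempts.* Put $A_v(J)=\eta n_v\int_J\hat\psi(H_v(u))\,du$. Let $J\subset(0,t]$ be an interval within one round. It consists of at most $2MK+1$ gaps. Applying regularity to each gap, we find for the attempts of cell $v$ in a class of probability $p$ that
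$$\sum_{u\in J}\hat\psi(H_v(u-))=(p+O(1/K))A_v(J)+O(K^{-2}).\tag{6}$$
If $J\subset(1,t]$, regularity of the preceding round gives likewise
$$\sum_{u+1\in J}\hat\psi(H_v(u+1))=(p+O(1/K))A_v(J)+O(K^{-2}).\tag{7}$$
Write $A=\sum_vA_v((0,t])$. By (6) for prompt attempts, the failed attempts contribute at most $\exp(-(a-O(1/K))A+C(T+1))$ to $\mathbb P(\omega)$. By (7), they contribute at least $\exp(-((1-\sqrt\varepsilon)a+O(1/K))A-C(T+1))$ to $\hat{\mathbb P}(\omega)$. The ratio of the two contributions is at most $e^{C(T+1)}$.

*Step 3: successful attempts.* A transmission $j\in\omega$ contributes a ratio of at most $K^Cq^{b_j-d_j}$ if it dies by time $t$, and at most $K^Cq^{b_j-K}$ otherwise.

We improve this for the births of a round $i<T$ such that rounds $i$ and $i+1$ are quiet. Cut round $i$ into pieces of length at most $\sqrt\varepsilon$. In a piece starting at $u$, consider the last long transmission of cell $v$ with load at most $(1+\varepsilon)K$. Its load is at least $H_v(u)$ plus the number of earlier births of $v$ in the piece. By (Q1) there are at most $3\varepsilon K/2$ such births. Together with (Q2), this shows that
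$$\text{a quiet round contains at most }C\sqrt\varepsilon K\text{ long transmissions}.\tag{8}$$

For the births of round $i$, both $b_j$ and $d_j$ lie in $[(1-\varepsilon/2)K,2MK]$. Hence $\hat\psi(d_j)=\psi(d_j)$ and $P(b_j)/P(d_j)\le C$. By (Q2), this quotient is at most $1+C\varepsilon$ for all but $\varepsilon K$ of them. The pre-factors in Step 1 add a factor of at most $1+C\bar\varepsilon$ for each short transmission and $1/(a\sqrt\varepsilon)$ for each long one. So round $i$ contributes a ratio of at most $e^{C\bar\varepsilon K}\prod_jq^{b_j-d_j}$.

At most $2U+2$ rounds do not qualify for this improvement. By (3),
$$\sum_{j\in\omega\text{ dead at }t}(d_j-b_j)+\sum_{j\in\omega\text{ live at }t}(K-b_j)=\Phi(t)-\Phi(0)+\sum(K-d_j),$$
where the last sum is over the transmissions of round 0 that die by time $t$. It is at most $\chi K^2$, with $\chi=M$ in general, and with $\chi=4\varepsilon M$ if 0 is calm, by Lemma 4. We conclude that
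$$\mathbb P(\omega)\le\hat{\mathbb P}(\omega)\exp\big((\chi-h)\Lambda+C\bar\varepsilon KT+C(U+1)K\log K\big),\qquad\omega\in\Omega.\tag{9}$$

*Step 4: motion is unlikely in at least one direction of time.* Let $2\le i\le T$, and suppose that rounds $i-1$ and $i$ are quiet. If $|X(u)-X(i-1)|\le\delta'K$ throughout round $i$, then (Q1) and (Q2) show that $x=x(i)$ satisfies
$$|x|\le M,\qquad Bx\ge(1-\varepsilon)\mathbf 1,\qquad x\cdot(Bx-\mathbf 1)\le2M(\varepsilon+\delta').$$
By compactness we can choose $\delta'>0$, depending on $\delta$, such that for $\varepsilon\le\delta'$ these inequalities place $x$ within $\delta$ of $Z$. Since $i$ is not calm, $X$ must move by more than $\delta'K$ during round $i$.

Put $\rho=\delta'/(4|V|)$ and define two events.

- $E_i$: round $i$ has at most $MK$ births, and for some cell and some initial segment of the round, the number of short births differs by more than $\rho K$ from the sum of the conditional success probabilities of the short attempts under $\mathbb P$.
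- $\hat E_i$: the same holds for round $i-1$, with final segments and with the inclusion probabilities of $\hat{\mathbb P}$.

Freedman's inequality [5] states that a martingale starting at 0, with increments bounded by 1, reaches absolute value $y$ while its predictable variation is at most $z$ with probability at most $2\exp(-y^2/(2y+2z))$. Here, up to the first deviation by $\rho K$, the predictable variation is at most $(M+\rho)K+1$. So there is a $\gamma_0>0$, depending on $\delta$ but not on $\varepsilon$, such that
$$\mathbb P[E_i\mid\text{earlier rounds}]\le e^{-\gamma_0K},\qquad\hat{\mathbb P}[\hat E_i\mid\text{rounds after }i-1]\le e^{-\gamma_0K}.$$

Suppose that neither event occurs, and let $J$ be an initial segment of round $i$. By (6), the forward sum for cell $v$ over $J$ lies between $(a-o(1))A_v(J)-o(1)$ and $(a_\varepsilon+o(1))A_v(J)+o(1)$. In particular $A_v(J)\le CK$. By (7), the backward sum over $J-1$ is $((1-2\sqrt\varepsilon)a+o(1))A_v(J)+o(1)$. Using (8), we see that the numbers of births and deaths of cell $v$ in $J$ differ by at most $3\rho K+C\bar\varepsilon K\le4\rho K$. This contradicts the motion of $X$.

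Let $N$ and $\hat N$ count the events $E_i$ and $\hat E_i$ that occur. We have shown that
$$T\le1+2U+N+\hat N\ \text{ on }\Omega,\qquad\mathbb E[e^{\gamma_0KN}]\le2^T,\qquad\hat{\mathbb E}[e^{\gamma_0K\hat N}]\le2^T.\tag{10}$$

*Step 5: interpolation.* Put $\gamma=\zeta\gamma_0/4$. Write $\mathbb P(\omega)=\mathbb P(\omega)^\zeta\mathbb P(\omega)^{1-\zeta}$ and apply (9) to the second factor. Multiply by $\exp(2\gamma K(1+2U+N+\hat N-T))\ge1$ and sum over $\Omega$. By Hölder's inequality,
$$\begin{aligned}\mathbb P(\Omega)\le{}&\exp\big(\chi\Lambda-(1-\zeta)h\Lambda+(C\bar\varepsilon-2\gamma)KT+CK\log K\big)\\&\times\mathbb E\big[\mathbf 1_\Gamma e^{\gamma_0KN/2+C\zeta^{-1}UK\log K}\big]^{\zeta}\ \hat{\mathbb E}\big[e^{\gamma_0K\hat N}\big]^{1-\zeta}.\end{aligned}$$
By the Cauchy–Schwarz inequality, (10) and Lemma 7, the second line is at most $\exp(C_{\varepsilon,\zeta}(K\log K+T\log^2K))$. Choose $\varepsilon$ such that $C\bar\varepsilon<\gamma/2$ and $4\varepsilon M<\zeta/2$. Summing over $t$ completes the proof. □

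## 7 Steering the network

For the matching lower bound, we prescribe the transmissions during a bounded number of rounds and estimate the probability that the network complies. In this section the number of rounds is bounded in terms of $\zeta$. The constants in $O(\cdot)$ may depend on $\zeta$, but not on $\varepsilon$ or $n$.

### 7.1 Plans

A *configuration* is a finite list of transmissions, each with a cell and a phase in $(0,1)$. Its *composition* $Kx$ counts them by cell. A *plan* of length $\ell$ is a sequence of configurations laid out in rounds $0,\dots,\ell$. It determines $X$, $H$ and $\mu$ on $[0,\ell]$. Simultaneous births and deaths are allowed and are carried out in some order. As before, $b_j$ and $d_j$ are the values of $H$ in the cell of $j$ just before its birth and just after its death. The *price* of the plan is
$$\pi=K^{-2}\sum_{j\text{ in rounds }1,\dots,\ell}(b_j-K)_+.$$

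A plan is *sound* if it has $O(K)$ transmissions, $\mu\ge K-O(\varepsilon K)$ throughout, and every interval of length $q^{\varepsilon K}$ contains $O(\varepsilon K)$ births. A configuration is sound if it is a sound plan of length 0. For example, round $s$ gives a sound configuration when $s$ is calm.

In a sound plan, the order of simultaneous events affects the price by only $O(\varepsilon)$. Two sound plans can be concatenated, at an extra price $O(\varepsilon)$, if the end of the first and the start of the second differ in $O(1)$ transmissions. By (3), a sound plan satisfies
$$F(x(t))\ge F(x(0))-\pi-O(\varepsilon),\qquad0\le t\le\ell.\tag{11}$$

The *mirror image* $\bar\omega$ of a configuration $\omega$ is obtained by replacing each phase $\varphi$ by $1-\varphi$. The mirror image of a plan consists of the mirrored configurations in reverse order. This exchanges births and deaths. So by (3), the mirror image of a sound plan is sound and has price at most
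$$\pi+F(x(\ell))-F(x(0))+O(\varepsilon).\tag{12}$$

For $z\in Z$, the *standard configuration* $\sigma(z)$ has $\lceil Kz_v\rceil$ transmissions in cell $v$, at the phases $(l-\frac12)/\lceil Kz_v\rceil$. It is sound and equals its mirror image.

**Lemma 8** *Let $s$ be calm. Suppose that a sound plan of length $\ell\ge1$ and price $\pi$ leads from the configuration of round $s$ to $\sigma(z)$, with $z\in Z_j$. Then*
$$\mathbb P[s+\ell+2\text{ is calm of type }j\mid\mathcal F_s]\ge e^{-(\pi+O(\varepsilon))\Lambda}.$$

*Proof* Take $s=0$, append two more copies of $\sigma(z)$, and let $N=O(K)$ be the number of planned births after time 0. We require the successful attempts in $(0,\ell+2]$ to be exactly the following.

1. For each $u\in\{0,\frac12,1,\dots,\ell+\frac32\}$ and each cell, the first $p_u$ prompt attempts after $u$. Here $p_u=\lceil C_\zeta\varepsilon K\rceil$ for $u<\ell$, and $p_u=\lceil\sqrt K\rceil$ otherwise. We call these the padding.
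2. For each planned birth, one further prompt attempt in the same cell and round, within $q^{\varepsilon K}$ of the planned time.

By regularity, each batch of padding is complete within time $K^8/n$. From time $K^8/n$ on, a full batch is therefore always live. The displacements in item 2 change $H$ by $O(\varepsilon K)$, and by $O(1)$ after time $\ell$. If $C_\zeta$ is large, all coordinates of $H$ are thus at least $K+\sqrt K/2$ after time $K^8/n$, and each attempt then succeeds with probability at most $1/n$. The $O(K^8)$ earlier attempts have load at least $K/2$. So the required failures contribute a factor that is bounded away from zero.

The padding contributes a factor of at least $e^{-O(\varepsilon\Lambda)}$, and the attempt chosen for a planned birth $j$ contributes at least $q^{b_j+O(\varepsilon K)}$. The set in item 2 can be chosen in at least
$$(cnq^{\varepsilon K})^N/N!\ge q^{-KN}e^{-O(\varepsilon\Lambda)}$$
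ways. Multiplying these bounds gives the stated probability.

In the last round, $\mu=K$ and $x=z+O(K^{-1/2})$. Its planned births have load at most $K+O(\sqrt K)$ and are nearly equally spaced in each cell, and it has $O(\sqrt K)$ other births. So this round is good and quiet. □

### 7.2 Reaching a peak

**Lemma 9** *(a) If $z$ and $z'$ lie in the same component of $Z$, a sound plan of price $O(\varepsilon)$ leads from $\sigma(z)$ to $\sigma(z')$.*

*(b) Let $I$ be a maximal independent set, and let $\ell\ge1$ be an integer bounded in terms of $\zeta$. From any sound configuration with composition $K\mathbf 1_I$, a sound plan of length at most $C\ell$ and price at most $2\alpha/\ell+O(\varepsilon)$ leads to $\sigma(\mathbf 1_I)$.*

*Proof* (a) If $z,z'\in Z(S)$, let $\sigma(z')$ directly follow $\sigma(z)$. Then $x(t)=(1-t)z+tz'+O(1/K)$, and every birth has $b_j=K+O(1)$. A component is a connected union of such polytopes, so boundedly many of these steps suffice.

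(b) We keep $X_v\ge K$ for $v\in I$ and $X_v=0$ otherwise. Then $\mu=K$, and the cells of $I$ can be treated separately. Suppose that a cell transmits periodically, at times $t_1\le\dots\le t_K$ in an interval $(u,u+1]$. Let $t_1'\le\dots\le t_K'$ be target times in the same interval, with $t_j'\le t_j$.

Split the indices into $\ell$ consecutive batches of size at most $\lceil K/\ell\rceil$. In the $l$th following period, transmit at $t_j'+l$ if $j$ is in one of the first $l$ batches, and at $t_j+l$ otherwise. In this period, $X_v(t+l)-K$ is the number of $j$ in batch $l$ with $t_j'\le t<t_j$. Apart from ties, only the births of batch $l$ see this surplus. So the cell moves to the target times at price at most $1/\ell+O(\varepsilon)$.

We do this twice. First choose $u$ such that the cell has no transmission in $(u,u+1/K)$. Move to non-integer target times in $(u,u+1/(2K))$ that are at least $c/K^2$ apart. Then take the unit interval that ends at the last of these times. In it, the $j$th standard time is no later than the $j$th current time, so we can move to the standard times. □

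**Lemma 10** *For all $\rho,\delta_1>0$ there is a $g>0$ such that the following holds for $K\ge1/g$. Every configuration with $F(x)\ge-1$, $Bx\ge(1-g)\mathbf 1$ and $\operatorname{dist}(x,Z)\ge\delta_1$ starts a plan of length 1 with these properties:*

- *births occur only at times of deaths, with at most $|V|$ births per death;*
- *after each death and the births that follow it, $\mu$ is at least its initial value;*
- *$F$ increases by at least $g$, and the price is at most $\rho$ times this increase.*

*Proof* Suppose that there are counterexamples with $g\to0$. List the transmissions of each one by phase, and let $Ky(\xi)$ be the composition of the first $\xi K$, interpolated linearly and eventually constant. By (2), the vectors $x$ are bounded. Along a subsequence, $y$ converges uniformly and $x$ converges to a point $x^*\in D\setminus Z$. So $x^*$ has positive mass on $O=\{v:(Bx^*)_v>1\}$. Let $\xi_0$ be the last point at which the limit of $y$ vanishes on $O$.

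Follow each of the first $\lfloor\xi_0K\rfloor$ deaths by a birth in the same cell. After each later death, visit the cells in turn, and place one birth in each cell that has $H_v<K$ when visited. This plan has the first two properties.

In the first part, only $o(K)$ births are in $O$, and all others have $b_j=K+o(K)$. In the second part, births have $b_j<K$. So the price tends to 0.

The first part leaves $\Phi$ unchanged. In the second part, births increase $\Phi$, and each death changes it by at least $-gK-1$. Fix a small $\xi_1>0$ and consider the first $\xi_1K$ deaths of the second part. During these, $x$ moves by at most $(|V|+1)\xi_1$, so each death in $O$ increases $\Phi$ by at least a fixed multiple of $K$. By the choice of $\xi_0$, the number of such deaths is also at least a fixed multiple of $K$. Hence the increase of $F$ is bounded away from zero, which is a contradiction. □

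**Lemma 11** *Every sound configuration with $F(x)\ge-1$ starts a sound plan of price at most $\zeta$, and of length bounded in terms of $\zeta$, that ends in $\sigma(z)$ with $z$ in a peak.*

We call such a plan an *ascent*.

*Proof* Let $\rho>0$ be small. To *renew* a transmission is to follow its death by a birth in the same cell. We use two more moves.

*Adjusting.* Suppose that $x$ and a point $y\in D$ are both within $C\rho$ of some $z\in Z$. In one round, renew everything and add the transmissions missing from the composition $\lceil Ky\rceil$, one at each of the first deaths. In the next round, omit the superfluous renewals. Apart from ties, $X$ always dominates its initial or its final value, so the plan is sound. Births in the support of $z$ have $b_j\le K+C\rho K$, and there are at most $C\rho K$ other births. The price is therefore at most $C\rho$.

*Sliding.* Suppose that the support of $z\in Z$ contains an edge $uv$. Then $F$ is constant on the line $z+s(e_v-e_u)$. Follow this line from $s=0$ for as long as it stays in $Z$. Either $u$ leaves the support, or we stop at a point that is not a local maximum. Indeed, near a local maximum, points with the same value of $F$ are local maxima too, and so belong to $Z$.

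After at most $|V|$ such segments we reach a point $z'$ that is not a local maximum or has independent support. In the latter case, $z'=\mathbf 1_I$ for a maximal independent set $I$. A plan can follow each segment in one round, starting from the composition $\lceil K(z+\rho\mathbf 1)\rceil$. It replaces the appropriate number of renewals in $u$ by births in $v$. Then $x-\rho\mathbf 1$ stays within $O(1/K)$ of the segment, so the plan is sound, and as before its price is at most $C\rho$.

We now define the *route* of a point $z\in Z$, for configurations within $\rho$ of $z$. Adjust to $z+\rho\mathbf 1$ and slide to $z'$. If $z'=\mathbf 1_I$, adjust to $\mathbf 1_I$ and move to $\sigma(\mathbf 1_I)$ by Lemma 9(b), with $\ell=\lceil1/\rho\rceil$. If the component is a peak, we are finished. If it is not, use Lemma 9(a) to move to one of its points that is not a local maximum.

Unless we are finished, we are now within $C\rho$ of a point of the same component that is not a local maximum. By Lemma 3(a) we can adjust to a point $y\in D$, depending only on $z$ and $\rho$, with $F(y)>F(z)$. The route has price at most $C\rho+O(\varepsilon)$.

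Choose a finite $\rho/2$-net in each component. Let $g_1>0$ be a lower bound for $F(y)-F(z)$ over the net points whose routes do not finish. Choose $\delta_1<\rho/2$ such that $|F-f_i|<g_1/2$ within distance $\delta_1$ of each $Z_i$.

Apply Lemma 10 repeatedly until $x$ is within $\delta_1$ of a component. This takes at most $(\alpha/2+1)/g$ rounds and has price at most $C\rho$. Then follow the route of a nearest net point of that component, and repeat. The values $f_i$ of the components visited increase strictly, so we finish after at most $r$ routes. Each move preserves soundness, and the total price is at most $C\rho+O(\varepsilon)$. Choose $\rho$ such that $C\rho<\zeta/2$. □

### 7.3 Crossing a pass

**Proposition 2** *There is an $\ell$, depending on $\zeta$, with the following property. Let $S$ be a nonempty proper subset of $\{1,\dots,r\}$, and let $m=\max_{i\in S,\,j\notin S}m_{ij}$. Then there is an $i\in S$ such that, at every calm time $s$ of type $i$,*
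$$\mathbb P[\text{one of }s+1,\dots,s+\ell\text{ is calm of a type outside }S\mid\mathcal F_s]\ge e^{-(f_i-m+5\zeta)\Lambda}.$$

*Proof* By Lemma 8 it suffices to find plans of price at most $f_i-m+4\zeta+O(\varepsilon)$. Choose $i_0\in S$ and $j_0\notin S$ with $m_{i_0j_0}=m$. By Lemma 3(a), there is a path in $D$ from $Z_{i_0}$ to a point $z^*\in Z_{j_0}$ on which $F\ge m-\zeta/2$.

Let $\mathcal C$ be the class of configurations that satisfy (Q3), $Bx\ge(1-\varepsilon)\mathbf 1$ and $F(x)\ge m-\zeta$. It is closed under mirroring. Fix an ascent from each $\omega\in\mathcal C$, and let $\tau(\omega)$ be the index of the peak where it ends. If $\tau(\omega)\notin S$ for every $\omega\in\mathcal C$ whose vector $x$ is within $\delta$ of $Z_{i_0}$, we can take $i=i_0$, because $f_{i_0}\ge m$.

Otherwise, let $\omega_0$ be such a configuration with $\tau(\omega_0)\in S$. There is a chain $\omega_0,\dots,\omega_p=\sigma(z^*)$ in $\mathcal C$ whose consecutive members differ in $O(1)$ transmissions. To construct it, first move the transmissions one at a time to distinct phases in $K^{-2}\mathbb Z$. Using such phases, add and then delete transmissions to reach the composition $\lceil Kz\rceil$ for a nearby $z\in Z_{i_0}$. Follow $Z_{i_0}$ and the chosen path, rounding upward. Finally, move the transmissions one at a time to the standard phases.

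Let $\omega,\omega'\in\mathcal C$ differ in $O(1)$ transmissions. The mirror image of the ascent from $\bar\omega$ ends in $\omega$, and can be followed by the ascent from $\omega'$. This plan leads from a standard configuration of the peak $i=\tau(\bar\omega)$ to one of the peak $\tau(\omega')$. By (12), its price is at most
$$f_i-m+3\zeta+O(\varepsilon).\tag{13}$$
Hence each term $i$ of the sequence
$$\tau(\omega_0),\ \tau(\bar\omega_0),\ \tau(\omega_1),\ \tau(\bar\omega_1),\ \dots,\ \tau(\bar\omega_p),\ j_0$$
is joined to the next by a plan of price at most (13). For the last step, the mirrored ascent alone suffices. The sequence starts in $S$ and ends outside $S$. So one of these plans leads from a peak $i\in S$ to a standard configuration of a component outside $S$.

It remains to reach the start of this plan from an arbitrary calm time of type $i$. By (11), an ascent from there keeps $F\ge f_i-\zeta-C\delta-O(\varepsilon)$. By Lemma 3(b), it must end in $Z_i$ when the parameters are small. Lemma 9(a) then leads to the required standard configuration. □

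## 8 Message count and load distribution

*Proof of Theorem 2* Call the fixed block *bad* if some round of the three blocks is not good, or if it contains $K^2$ consecutive integer times none of which is calm. We apply the second part of Proposition 1 with $T=K^2$ and with $-h$ larger than the oscillation of $F$ on $\{|x|\le2M\}$. Together with Lemma 2, this shows that the block is bad with probability at most $1/T_n$.

Write the expected number of calm times of type $i$ in the block as
$$N_i=e^{(f_i+g_i)\Lambda},$$
where $g_i=-\infty$ is allowed. We have $\sum_iN_i\ge T_n/(2K^2)$, so $\max_ig_i\ge1$. We will show that the $g_i$ are nearly equal.

Take $\delta\le\zeta$ and a level $m\in[0,\alpha]$. After a calm time of type $j$, consider the rounds up to the next calm time, stopping before any round that is not good. Summing Proposition 1 over $T$, we find that the expected number of these rounds in which $F\le m$ at some time is at most
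$$e^{-(f_j-m-C\zeta)\Lambda}.\tag{14}$$

Let $S$ and $m$ be as in Proposition 2, and assume that $\min_{i\in S}g_i\ge\frac12$. Consider the sequence of types of the calm times in the block. Since $x$ moves in steps of $1/K$, this sequence can enter $S$ only if $F\le m+C\delta$ at some time in between. By (14), the expected number of entries is at most
$$1+r\exp\big((\max_{j\notin S}g_j+m+C\zeta)\Lambda\big),$$
where the first term accounts for a bad block.

Now take $i$ from Proposition 2. Each occurrence of the event in that proposition, for a calm time at least $\ell$ rounds before the end of the block, produces an exit from $S$. Each exit is counted at most $\ell$ times. So the expected number of exits is at least
$$\frac{N_i-\ell}{\ell}\,e^{-(f_i-m+5\zeta)\Lambda}\ge\exp\big((\min_{i\in S}g_i+m-6\zeta)\Lambda\big).$$
The numbers of entries and exits differ by at most one. Since $m\ge0$, it follows that
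$$\max_{j\notin S}g_j\ge\min_{i\in S}g_i-C\zeta.$$
Apply this successively to the sets of indices of the $1,2,\dots,r-1$ largest $g_i$. For small $\zeta$, we conclude that all $g_i$ differ by at most $C\zeta$. One component has $f_i=\alpha/2$, and it satisfies $N_i\le T_n$. Hence
$$N_j\le T_n\,e^{-(\alpha/2-f_j-C\zeta)\Lambda},\qquad j=1,\dots,r.\tag{15}$$

Unless the block is bad, at most $K^2$ of its rounds precede its first calm time. By (14) with $m=\alpha/2-h$, and by (15), the expected number of its rounds in which $F\le\alpha/2-h$ at some time is at most
$$K^2+1+rT_ne^{-(h-C\zeta)\Lambda}.$$

Finally, we remove the conditioning on the attempts. By Lemma 1, for every block after the first two, the regularity assumption fails with probability at most $3T_ne^{-K^4}$. Averaging over blocks, the upper limit in Theorem 2 is at most $e^{-(h-C\zeta)\Lambda}$ for large $n$. As $\zeta$ can be taken arbitrarily small, the theorem follows. □

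*Proof of Theorem 1* Round $i$ contains $K|x(i)|$ transmissions. If $F(x(i))>\alpha/2-h$, then $|x(i)|$ is within $\sqrt{2\alpha h}$ of $\alpha$, by (2). No round contains more than $w|V|n$ transmissions, so by Theorem 2 the other rounds contribute $o(1)$ to the long-run mean. Letting $h\to0$ gives a mean of $(\alpha+o(1))K$ transmissions per round. An interval lasts $1/\eta$ rounds. □

*Proof of Corollary 1* The first statement follows by applying Theorem 1 to $G$ and to a single cell. By Thue's theorem [4], a planar point set with mutual distances at least $R$ has at most $2/(\sqrt3R^2)$ points per unit area. Applied to the periodic extension of an independent set, this gives $\alpha\le2m^2/(\sqrt3R^2)$.

Conversely, round a triangular lattice of side $R+2$ to the grid and discard a boundary strip of width $R+2$. This gives an independent set of size $(1-o(1))2m^2/(\sqrt3R^2)$. Since $S(R)\sim\pi R^2$, the second statement follows. □

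*Proof of Corollary 2* By (2), for every $\delta>0$ there is an $h>0$ such that $F\le\alpha/2-h$ at distance at least $\delta$ from the set of maximizers. In view of Theorem 2, it suffices to describe this set.

For (a), let $z$ be a maximizer with $z_v>0$. Moving mass along an edge of the support leaves $F$ unchanged. We can therefore merge adjacent cells of the support, always retaining $v$, until the support is independent. The result is the indicator of a maximum independent set containing $v$.

For (b), fix a perfect matching of the cycle. Then $x\cdot Bx$ is the sum of $(x_u+x_v)^2$ over its edges, plus the sum of $2x_ux_v$ over the other edges. So a maximizer has $x_u+x_v=1$ on the matching and $x_ux_v=0$ on the other edges. Using both perfect matchings leaves only $\mathbf 1_{I_0}$ and $\mathbf 1_{I_1}$. □

## 9 Conclusion

We have determined the leading order of the message count of Trickle for every fixed graph of dense cells, assuming independent losses and a timer with an atom at the end of the listen-only period. The topology enters only through the independence number. Although the algorithm is not reversible, its long-run behavior obeys the large-deviation bound that a product-form network with energy $-\Lambda F$ would give.

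Two qualifications matter in applications. The large parameter is $\log n$, so convergence should be expected to be slow. Moreover, time tends to infinity before $n$ does, and a network may spend a very long time at a lower peak before it finds the optimum.

Assumption (1) is used in an essential way in Sect. 6, where it makes the rate of transmissions nearly a function of $X(t)$ alone. The corresponding problems for continuous timers, for lossless links, and for loss probabilities that vary between links remain open.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1* After time $1/\eta$, the attempts of one node in a class of probability $p$ form a stationary stream of rate $p\eta$. At most one of them falls in an interval $J$ of length at most 1. So the count for cell $v$ is binomial with mean $p\eta n_v|J|$.

By Bernstein's inequality, it deviates from its mean by more than $n|J|/K+K^6$ with probability at most $2e^{-cK^5}$. Take a union bound over cells, classes, and the $O(n^2)$ intervals in the round with endpoints in $n^{-1}\mathbb Z$. Every other interval lies between two such intervals, the smaller possibly empty, whose lengths differ by at most $2/n$. □

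*Proof of Lemma 2* A cell has at most $wn$ attempts in a round. Once it has transmitted $2K$ times in the round, each further attempt succeeds with probability at most $\psi(2K)$. Since $wn\psi(2K)\le q^{K/2}$, the probability of $9(\alpha+1)K$ further successes is at most $e^{-9(\alpha+1)\Lambda/2}$.

A maximal gap in the round starts at the beginning of the round or at one of at most $Cn$ possible birth and death times. Fix such a time $u$, condition on $\mathcal F_u$, and put $m=\mu(u)$ and $\lambda=K^8q^{K-m}$. If $(u,u+\lambda]$ lies in the round, then $m<K$, and some cell has $H_v(u)=m$. By regularity this cell has at least $cn\lambda$ prompt attempts in $(u,u+\lambda]$. As long as $X$ is constant, each succeeds with probability at least $q^m$. The gap therefore exceeds length $\lambda$ with probability at most $\exp(-cn\lambda q^m)\le e^{-cqK^8}$. A union bound completes the proof. □
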